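# RaCuPro: Random Curvature Probes for Faster Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a convex function with a $2H$-Lipschitz Hessian using function values, gradients and Hessian–vector products. Suppose that the Hessian has norm at most $L_\star$ at one minimizer, which lies within distance $R$ of the starting point. We give a randomized method whose error after $k$ oracle calls is

$$
\mathcal O\Big(\frac{L_\star R^2}{k^2}\Big)+\widetilde{\mathcal O}\Big(\frac{\sqrt{L_\star HR^5}}{k^{9/4}}+\frac{HR^3}{k^{27/10}}\Big).
$$

The dimension enters only through logarithms, and not in the leading term. The directional conditions under which CaCuTe converges globally as $k^{-2}$ force $L_\star=0$. Our rate is then $\widetilde{\mathcal O}(k^{-27/10})$, independently of the constants in those conditions. Randomization is essential: even for $L_\star=0$, no deterministic method can guarantee a rate better than $k^{-5/2}$.

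## 1 Introduction

We study the problem $\min_{x\in\mathbb R^d}f(x)$ for a convex function with a Lipschitz Hessian. The dimension is too large to form the Hessian, but Hessian–vector products (HVPs) are available.

### 1.1 Motivation

The CaCuTe technique [Tupitsa, 2025] shows that a scaled gradient step decreases $f$ like a cubic Newton step when the curvature along the gradient is small. Its main method, CaCuAdGD, has rate $\mathcal O(k^{-2})$ while the gap is large and $\mathcal O(LD^2/k)$ afterwards. Here $L$ bounds the Hessian and $D$ is the radius of the initial sublevel set. The faster rate is global if the directional curvature vanishes quickly enough near the solution.

CaCuSESOP [Tupitsa, 2026] attains $\mathcal O((LD^2+HD^3)/k^2)$ without a directional condition. In both results $H$ comes with the factor $k^{-2}$, and curvature is measured far from the solution. We ask:

> ***Can a Hessian-free method pay only for the curvature at the solution, with every term involving $H$ decaying faster than $k^{-2}$?***

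We show that it can. Our method uses random probes to steer its iterates away from regions of high curvature.

### 1.2 Related works

**Cubic Regularization.** With full Hessians, cubic Newton has rate $k^{-2}$ [Nesterov and Polyak, 2006], and its accelerated version has rate $k^{-3}$ [Nesterov, 2008]. The quasi-Newton method of Jiang and Mokhtari [2023] improves on $k^{-2}$ using gradients, with polynomial dependence on $d$.

**Gradient and HVP Methods.** The fast gradient method, run on a ball of radius $R$, gives $\mathcal O((L_\star R^2+HR^3)/k^2)$. Tupitsa [2026] shows that the exponent two is optimal for linear-span gradient and HVP methods. Dorn [2026, Theorem 1.3] shows that randomized gradient methods need $\Omega(\sqrt{LR^2/\varepsilon})$ queries in high dimension, already on quadratics. There $L=L_\star$ and an HVP is a difference of two gradients, so this lower bound matches our leading term.

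**Smoothness.** Quadratic upper growth at the minimizer, with no other smoothness, gives the optimal rate $k^{-1}$ [Goujaud et al., 2022]. Aujol et al. [2019] obtain rates faster than $t^{-2}$ for Nesterov's differential equation by combining flatness with lower growth conditions. We assume no lower growth.

**Random Probes.** We use several known ideas:

- The accelerated iteration and the treatment of gradient noise follow Lan [2012].
- Gradients at perturbed points are used to reduce sharpness by Foret et al. [2021] and Ahn et al. [2024].
- Smoothing the top eigenvalue by a Schatten norm appears in Nesterov [2007].
- Random sketches of the gradient of a smoothed top eigenvalue appear in Baes et al. [2013] and Carmon et al. [2019]. Our trace estimate is the Gaussian version of that of Hutchinson [1989].

### 1.3 Our Contribution

- **Random Curvature Probes (RaCuPro).** Our main result is Theorem 4.4. It replaces $LD^2+HD^3$ by $L_\star R^2$ in the coefficient of $k^{-2}$. It needs neither a global Hessian bound nor a bounded sublevel set.
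- **Faster Rate under Directional Smoothness.** Under either directional condition of Tupitsa [2025], the global $k^{-2}$ rate improves to $\widetilde{\mathcal O}(k^{-27/10})$ (Corollary 4.5).
- **Polynomial Gain from Randomization.** For $L_\star=0$, RaCuPro is polynomially faster in the worst case than every deterministic method with the same oracle. Section 5 supplies the auxiliary lower bound for this comparison.

Unlike CaCuAdGD, the method is not monotone and takes $L_\star,H,R$ as input. We do not prove that the exponents $9/4$ and $27/10$ are optimal among randomized methods.

## 2 Notation and Main Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines. An *oracle call* returns $f(x)$, $\nabla f(x)$ or $\nabla^2f(x)v$.

**Assumption 2.1 (Lipschitz Hessian).** For some $H>0$ and all $x,y\in\mathbb R^d$, $\|\nabla^2f(x)-\nabla^2f(y)\|\le2H\|x-y\|$.

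By [Nesterov and Polyak, 2006, Lemma 1], this implies

$$
\begin{aligned}
\big|f(x+s)-f(x)-\langle\nabla f(x),s\rangle-\tfrac12\langle\nabla^2f(x)s,s\rangle\big|&\le\tfrac H3\|s\|^3,\\
\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|&\le H\|s\|^2 .
\end{aligned}\tag{1}
$$

**Assumption 2.2 (Convexity).** The function $f$ is convex on $\mathbb R^d$.

**Assumption 2.3 (Curvature at a minimizer).** Some minimizer $x^\star$ satisfies $\|x^0-x^\star\|\le R$ and $\|\nabla^2f(x^\star)\|\le L_\star$, where $R>0$ and $L_\star\ge0$.

Put $f_\star=f(x^\star)$. Let $Q$ be the closed ball of radius $R$ around $x^0$, and let $\Pi_Q$ be the projection onto it.

## 3 Descent Analysis

For a *probe* $s\in\mathbb R^d$, define

$$
\begin{aligned}
\phi_x(s)&=\tfrac12\big(f(x+s)+f(x-s)\big)-f(x),\\
\zeta_x(s)&=\tfrac12\big(\nabla f(x+s)+\nabla f(x-s)\big)-\nabla f(x),\\
e_x(s)&=\phi_x(s)-\tfrac12\langle\nabla^2f(x)s,s\rangle .
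\end{aligned}
$$

The quantity $\phi_x(s)\ge0$ measures curvature along $s$, and $\zeta_x(s)$ is its gradient in $x$. By (1),

$$
\|\zeta_x(s)\|\le H\|s\|^2,\qquad |e_x(s)|\le\tfrac H3\|s\|^3,\qquad\|\nabla_se_x(s)\|\le H\|s\|^2. \tag{2}
$$

Let $y=(1-\tau)x+\tau z$ with $\tau\in[0,1]$, and let $\gamma>0$. The function

$$
(u,t)\mapsto\tfrac12\big(f(u+ts)+f(u-ts)\big)
$$

is jointly convex. At $(y,1)$ its gradient in $u$ is $\nabla f(y)+\zeta_y(s)$, and its derivative in $t$ is at least $\phi_y(s)$. Evaluate its tangent plane at

$$
(1-\tau)(x,1)+\tau(x^\star,1+\gamma)=\big(y+\tau(x^\star-z),\,1+\tau\gamma\big).
$$

Convexity and $\phi_x(s)\ge0$ give

$$
\begin{aligned}
f(y)+\tau\langle\nabla f(y)+\zeta_y(s),x^\star-z\rangle\le{}&(1-\tau)f(x)+\tau f_\star+\big[\phi_x(s)-\phi_y(s)\big]\\
&-\tau\gamma\,\phi_y(s)+\tau\,\phi_{x^\star}\big((1+\gamma)s\big).
\end{aligned}\tag{3}
$$

For $s=0$ this is the usual inequality behind acceleration. A nonzero probe adds a gain proportional to the curvature at $y$, and a loss that involves only the curvature near $x^\star$. The gain compensates for the short steps that high curvature forces.

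The difficulty is the bracket in (3). It has no factor $\tau$, and it does not telescope when $s$ changes between iterations. We choose the distribution of $s$ so that it telescopes in expectation, up to an error of fourth order in the probe length.

## 4 Random Curvature Probes (RaCuPro)

The method works in stages. It uses absolute constants $C_0,C_1,C_2,C_3\ge1$, chosen sufficiently large in this order, with $C_3$ an integer. For $j\ge0$ set

$$
\rho_j=2^{-j}R,\qquad\Lambda_j=L_\star+H\rho_j,\qquad\delta_j=\Lambda_j\rho_j^2 .
$$

Let $J\ge0$ be the smallest integer with $C_0\delta_J\le\varepsilon$, and put

$$
m=\lceil\ln d\rceil+4,\qquad q=2m+1,\qquad b=C_3(J+1),\qquad w=C_1m^2b .
$$

Stage $j$ uses the following parameters, whose index we usually omit:

$$
\theta=\frac{H^2\rho R}{\Lambda^2},\quad\gamma=1+w\theta^{2/9},\quad\kappa=\gamma\Lambda,\quad r=\frac\rho\gamma,\quad\mu=\frac\delta{R^2},\quad\bar\tau=\sqrt{\frac\mu\kappa},\quad T=\Big\lceil\frac{C_2}{\bar\tau}\Big\rceil .
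$$

Write $M(x)=\nabla^2f(x)+\kappa I$. Multiplying a vector by $M(x)$ takes one HVP. All random draws below are independent.

**Algorithm 1 (one run of a stage).** Input: $\bar x\in Q$. Set $x_0=z_0=\bar x$. For $k=0,\dots,T-1$:

1. If $mb$ divides $k$, draw $\xi_1,\dots,\xi_b\sim\mathcal N(0,I)$ and compute the *estimate*
$$
\hat\lambda=\Big(\frac1b\sum_{i=1}^b\langle M(x_k)^q\xi_i,\xi_i\rangle\Big)^{1/q}.
$$
Then set $\lambda=\hat\lambda$ if $k=0$ or $q|\ln(\lambda/\hat\lambda)|>4$.
2. Record $x_k$ with the *score* $f(x_k)+\delta\lambda/\kappa$.
3. Set $\tau=\frac12\sqrt{\mu/\lambda}$, $\;y_k=(1-\tau)x_k+\tau z_k$ and $p=\nabla f(y_k)$.
4. With probability $1/m$, draw $\xi\sim\mathcal N(0,I)$, set $s=r(M(y_k)/\lambda)^m\xi$, and add $m\,\zeta_{y_k}(s)$ to $p$.
5. Set $z_{k+1}=\Pi_Q(z_k-\tau p/\mu)$ and $x_{k+1}=(1-\tau)x_k+\tau z_{k+1}$.

**Algorithm 2 (RaCuPro).** Set $\bar x^0=x^0$. For $j=1,\dots,J$, perform $J-j+4$ runs from $\bar x^{j-1}$ with the parameters of stage $j$. Let $\bar x^j$ be a point with the smallest score recorded in these runs. Return $\bar x^J$.

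### 4.1 Lipschitz Hessian

Assumptions 2.1–2.3 hold throughout this subsection. Fix a stage and define

$$
t(x,\lambda)=-\ln\operatorname{tr}(M(x)/\lambda)^q .
$$

Call the pair $(x,\lambda)$ *calibrated* if $|t(x,\lambda)|\le6$. Call an estimate *accurate* if $|t(x_k,\hat\lambda)|\le1$.

With $s_x=r(M(x)/\lambda)^m\xi$ and $\xi\sim\mathcal N(0,I)$, define the curvature potential

$$
P(x,\lambda)=\frac{r^2\lambda}{2q}\Big(\operatorname{tr}(M(x)/\lambda)^q+q-1\Big)+\mathbb E\,e_x(s_x). \tag{4}
$$

The first term is a smoothed top eigenvalue of $M(x)$, multiplied by $r^2/2$. The second corrects for the finite length of the probe. The algorithm never evaluates $P$.

**Lemma 4.1.** *Suppose that all estimates of a run up to and including step $k$ are accurate. Then the following hold.*

1. *We have $\tau\le\bar\tau\le1$ and $x_k,y_k,x_{k+1}\in Q$. Every point of the convex hull of these three points is calibrated with the current $\lambda$, whatever the outcome of line 4.*
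2. *If $k>0$ and line 1 changes $\lambda$, the change does not increase $P(x_k,\lambda)$.*

The next lemma is the telescoping property announced in Section 3.

**Lemma 4.2.** *If $(x,\lambda)$ and $(y,\lambda)$ are calibrated, then*

$$
P(y,\lambda)-P(x,\lambda)\le\mathbb E\big[\phi_y(s_y)-\phi_x(s_y)\big]+C\eta,\qquad\eta=\frac{mH^2r^4}{\kappa}.
$$

Combined with (3), it gives a decrease of the energy

$$
\mathcal E(x,z,\lambda)=f(x)-f_\star+P(x,\lambda)+\tfrac\mu2\|z-x^\star\|^2 .
$$

**Lemma 4.3.** *Under the hypothesis of Lemma 4.1, suppose that the score at step $k$ exceeds $f_\star+C_0\delta$. Then, in expectation over line 4,*

$$
\mathbb E\,\mathcal E(x_{k+1},z_{k+1},\lambda)\le\mathcal E(x_k,z_k,\lambda)-c\,\bar\tau\delta .
$$

**Theorem 4.4.** *Let Assumptions 2.1–2.3 hold and let $\varepsilon>0$. Put*

$$
\alpha=\frac{L_\star R^2}\varepsilon,\qquad\beta=\frac{HR^3}\varepsilon,\qquad\ell=\ln(2+d+\alpha+\beta).
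$$

*With probability at least $3/4$, the output of RaCuPro satisfies $f(\bar x^J)-f_\star\le\varepsilon$. The expected number of oracle calls is at most*

$$
C\Big(\sqrt\alpha+\ell^{3/2}\big[(\alpha\beta)^{2/9}+\beta^{10/27}\big]+\ell^4\Big). \tag{5}
$$

Solving for $\varepsilon$ gives the rate in the abstract, once the budget exceeds a constant multiple of $\ell^4$. By Markov's inequality, stopping after eight times the bound (5) leaves success probability at least $5/8$. Keeping the best of $\mathcal O(\ln(1/\omega))$ independent outputs reduces the failure probability to $\omega$.

**Remark.** For $L_\star=0$, a stage reaches an error of order $H\rho^3$ in about $(R/\rho)\sqrt\gamma$ steps. The error $\eta$ is smaller than the decrease $\bar\tau\delta$ once $\gamma^{9/2}$ exceeds $R/\rho$, up to logarithms. The cost is then $(R/\rho)^{10/9}$, which explains the exponent $27/10$.

### 4.2 Relaxed Smoothness

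The following condition contains both the vanishing directional curvature and the directional $(L_0,L_1)$-smoothness of Tupitsa [2025].

**Corollary 4.5.** *Let Assumptions 2.1 and 2.2 hold, and let $f$ have a minimizer in $Q$. Suppose that for some $L_0,L_1,L_2\ge0$ and all nonstationary $x$,*

$$
\frac{\langle\nabla^2f(x)\nabla f(x),\nabla f(x)\rangle}{\|\nabla f(x)\|^2}\le L_0+L_1\sqrt{f(x)-f_\star}+L_2\sqrt{\|\nabla f(x)\|}. \tag{6}
$$

*Then Theorem 4.4 holds with $L_\star=L_0$, whatever the values of $L_1$ and $L_2$. For $L_0=0$, the expected number of oracle calls is*

$$
\mathcal O\big(\ell^{3/2}(HR^3/\varepsilon)^{10/27}+\ell^4\big).
$$

### 4.3 Comparison with CaCuAdGD and CaCuSESOP

The table gives the dominant term of each complexity bound as $\varepsilon\to0$, under directional $(L_0,L_1)$-smoothness.

| Method | $L_0>0$ | $L_0=0$ |
|---|---|---|
| CaCuAdGD | $L_0D^2/\varepsilon$ | $\varepsilon^{-1/2}$ |
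| CaCuSESOP | $\sqrt{(LD^2+HD^3)/\varepsilon}$ | $\varepsilon^{-1/2}$ |
| RaCuPro | $\sqrt{L_0R^2/\varepsilon}$ | $\varepsilon^{-10/27}$, up to logarithms |

One may always take $R\le D$. Theorem 4.4 also applies when (6) fails.

## 5 Deterministic Methods

The following auxiliary bound shows that the random probes cannot be removed.

**Proposition 5.1.** *Consider a deterministic method that makes at most $N\ge1$ oracle calls. In each case below, there is a function satisfying Assumptions 2.1–2.3, in dimension at most $19N$, on which the method has at least the stated error.*

1. *For $L_\star=0$, the error is at least $cHR^3/N^{5/2}$.*
2. *For $0<L_\star\le HR$ and $N\ge(HR/L_\star)^{2/5}$, the error is at least $c(HR/L_\star)^{2/5}\,L_\star R^2/N^2$.*

In these dimensions $\ln d=\mathcal O(\ln(N+1))$. Thus neither the exponent $27/10$ nor the leading coefficient $\mathcal O(L_\star R^2)$ of Theorem 4.4 can be achieved deterministically.

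## A Auxiliary results

Until the final cost estimate in Appendix B, the constants $c,C$ do not depend on $C_1,C_2,C_3$.

**Lemma A.1 (Parameters).** *In every stage, $\bar\tau=\rho/(R\sqrt\gamma)\le1$ and*

$$
\gamma r^2=\frac\delta\kappa,\qquad Hr\le H\bar\tau R\le\frac\kappa w,\qquad\eta\le\frac mw\,\bar\tau\delta .
$$

*For $j\ge1$, we also have $\theta_j\le2^j$, $\;\delta_{j-1}\le8\delta_j$, $\;\gamma_{j-1}\le2^{2/9}\gamma_j$ and $\kappa_{j-1}\le3\kappa_j$.*

*Proof.* The two identities and $r\le\bar\tau R$ follow from the definitions. Put $h=H\rho/\Lambda\le1$. Then $\theta=h^2R/\rho$, so $h^3\le\theta\le2^j$. Since $w\ge1$, we have $\gamma^{3/2}\ge w\theta^{1/3}\ge wh$ and $\gamma^{9/2}\ge w\theta$. Therefore

$$
\frac{H\bar\tau R}{\kappa}=\frac h{\gamma^{3/2}}\le\frac1w,\qquad\frac{\eta}{\bar\tau\delta}=\frac{m\theta}{\gamma^{9/2}}\le\frac mw .
$$

The remaining claims follow from $\Lambda_j\le\Lambda_{j-1}\le2\Lambda_j$, which also gives $\theta_{j-1}\le2\theta_j$. ∎

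**Lemma A.2 (Calibrated pairs).** *If $(x,\lambda)$ is calibrated, then*

$$
\kappa\le\|M(x)\|\le2\lambda\le8\|M(x)\|,\qquad\mathbb E\|s_x\|^i\le Cr^i\quad(1\le i\le4),
$$

$$
\mathbb E\,\phi_x(s_x)\ge r^2(c\lambda-C\kappa),\qquad0\le P(x,\lambda)\le C\delta\lambda/\kappa .
$$

*Proof.* Write $M=M(x)$, $t=t(x,\lambda)$ and $\nu=(\operatorname{tr}M^q)^{1/q}$, so that $\lambda=\nu e^{t/q}$. The choice of $q$ gives $e^{6/q}<2$ and $d^{1/q}<2$. Hence $\nu/2\le\lambda\le2\nu$ and $\|M\|\le\nu\le2\|M\|$, which proves the first claim.

Let $S=(M/\lambda)^m$. Hölder's inequality gives $\|S\|_F^2\le d^{1/q}e^{-t(q-1)/q}\le2e^6$. The moment bounds follow from $\mathbb E\|S\xi\|^4\le3\|S\|_F^4$.

By (2) and Lemma A.1,

$$
|\mathbb E\,e_x(s_x)|\le CHr^3\le Cr^2\kappa/w. \tag{7}
$$

Together with $\operatorname{tr}(\nabla^2f(x)S^2)=\lambda e^{-t}-\kappa\|S\|_F^2$, this gives the bound on $\mathbb E\,\phi_x(s_x)$.

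The first term of (4) lies between $r^2\lambda/4$ and $Cr^2\lambda$. For large $C_1$ it dominates (7). Finally, $r^2\le\delta/\kappa$. ∎

**Lemma A.3 (Trace inequality).** *If $X,Y\succeq aI$ are symmetric and $a>0$, then*

$$
\frac{\operatorname{tr}Y^q-\operatorname{tr}X^q}{q}\le\operatorname{tr}\big(Y^{2m}(Y-X)\big)-\frac a{2m}\|X^m-Y^m\|_F^2 .
$$

*Proof.* For scalars $x,y\ge a$, in either order,

$$
\begin{aligned}
\frac{x^q-y^q}q-y^{2m}(x-y)&=\int_y^x(u^m+y^m)(u^m-y^m)\,du\\
&\ge a\int_y^xu^{m-1}(u^m-y^m)\,du=\frac a{2m}(x^m-y^m)^2 .
\end{aligned}
$$

We pass to matrices as in the proof of Klein's inequality. Let $(x_i,u_i)$ and $(y_l,v_l)$ be orthonormal eigenpairs of $X$ and $Y$. Apply the scalar inequality to $(x_i,y_l)$, multiply by $\langle u_i,v_l\rangle^2$, and sum over $i,l$. ∎

**Lemma A.4 (Estimates).** *Given the past, an estimate is inaccurate with probability at most $2e^{-b/16}$.*

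*Proof.* The ratio $\hat\lambda^q/\operatorname{tr}M(x_k)^q$ has the form $W=\sum_ia_ig_i^2$. Here the $g_i$ are independent standard Gaussians, $\sum_ia_i=1$ and $0\le a_i\le1/b$. By [Laurent and Massart, 2000, Lemma 1], each of the events

$$
W-1\ge2\|a\|_2\sqrt u+2\|a\|_\infty u,\qquad W-1\le-2\|a\|_2\sqrt u
$$

has probability at most $e^{-u}$. Take $u=b/16$. Outside these events, $W\in[1/2,13/8]\subset[1/e,e]$. ∎

## B Missing Proofs for RaCuPro

### B.1 Proof of Lemma 4.1

Consider an accurate estimate at a point $x\in Q$. After line 1 we have $|t(x,\lambda)|\le5$. Lemma A.2 gives $\lambda\ge\kappa/2$, so $\tau\le\bar\tau\le1$. The iterates therefore stay in $Q$, and each step satisfies

$$
\|y_k-x_k\|,\ \|x_{k+1}-x_k\|\le2\bar\tau R .
$$

All points produced in the next $mb$ steps, and their convex combinations, lie within $2mb\bar\tau R$ of $x$. At any such point $u$,

$$
\|M(u)-M(x)\|\le4mbH\bar\tau R\le4mb\kappa/w .
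$$

Both matrices are at least $\kappa I$. By Weyl's inequality, their ordered eigenvalues differ by a factor of at most $1+4mb/w$. Thus $t(\cdot,\lambda)$ changes by at most $4qmb/w$, which is at most $1$ for $C_1\ge12$. Induction over the estimates proves part 1.

For part 2, put $\nu=(\operatorname{tr}M(x_k)^q)^{1/q}\ge\kappa$ and $t=t(x_k,\lambda)$. The first term of (4) equals

$$
\frac{r^2\nu}{2q}\,e^{t/q}(e^{-t}+q-1)=\frac{r^2\nu}2\Big(1+\frac{q-1}{q^2}\,G(t)\Big),\qquad G(t)=\int_0^te^{u/q}(1-e^{-u})\,du .
$$

The function $G$ decreases for $t<0$ and increases for $t>0$. Since $q\ge9$,

$$
G(1)\le e^{1/9-1}<1,\quad G(-1)\le e-2<1,\quad G(3)>2,\quad G(-3)\ge e^{-1/3}(e^3-4)>2 .
$$

When $\lambda$ changes, the old value has $3<|t|\le6$ and the new one has $|t|\le1$. The first term of (4) therefore decreases by at least $r^2\kappa/(4q)$. By (7), the second increases by at most $Cr^2\kappa/w$, which is smaller for large $C_1$. ∎

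### B.2 Proof of Lemma 4.2

Define $s_x$ and $s_y$ with the same vector $\xi$, and put $V^2=\mathbb E\|s_y-s_x\|^2$. Apply Lemma A.3 with $X=M(x)/\lambda$, $Y=M(y)/\lambda$ and $a=\kappa/\lambda$, and multiply by $r^2\lambda/2$. This gives

$$
\begin{aligned}
P(y,\lambda)-P(x,\lambda)&\le\tfrac12\mathbb E\big\langle(\nabla^2f(y)-\nabla^2f(x))s_y,s_y\big\rangle-\frac\kappa{4m}V^2+\mathbb E\big[e_y(s_y)-e_x(s_x)\big]\\
&=\mathbb E\big[\phi_y(s_y)-\phi_x(s_y)\big]-\frac\kappa{4m}V^2+\mathbb E\big[e_x(s_y)-e_x(s_x)\big].
\end{aligned}
$$

By (2), the Cauchy–Schwarz inequality and Lemma A.2, the last expectation is at most

$$
H\,\mathbb E\big[(\|s_x\|^2+\|s_y\|^2)\,\|s_y-s_x\|\big]\le CHr^2V .
$$

The claim follows from $CHr^2V-\kappa V^2/(4m)\le C^2mH^2r^4/\kappa$. ∎

### B.3 Proof of Lemma 4.3

Write $x,y,z,x^+,z^+$ for the points of step $k$, and omit $\lambda$ from $P$. Put $g=\nabla f(y)$ and $u=z^+-z$, so that $x^+-y=\tau u$. By (2) and Lemma A.2,

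$$
\mathbb Ep=g+\mathbb E\,\zeta_y(s_y),\qquad\mathbb E\|p-g\|^2\le CmH^2r^4. \tag{8}
$$

**From $y$ to $x^+$.** By Lemmas 4.1 and A.2, the Hessian norm is at most $2\lambda$ on $[y,x^+]$. Since $\lambda\tau^2=\mu/4$,

$$
f(x^+)\le f(y)+\tau\langle g,u\rangle+\tfrac\mu4\|u\|^2 .
$$

By (2), the map $v\mapsto\phi_v(s)$ is $H\|s\|^2$-Lipschitz. Lemma 4.2, applied to $y$ and any realization of $x^+$, therefore gives

$$
P(x^+)\le P(y)+CHr^2\tau\|u\|+C\eta .
$$

Add these two bounds and replace $g$ by $p$. Young's inequality and $\tau^2/\mu\le1/\kappa$ yield

$$
f(x^+)+P(x^+)\le f(y)+P(y)+\tau\langle p,u\rangle+\tfrac\mu2\|u\|^2+\frac{(\|p-g\|+CHr^2)^2}\kappa+C\eta .
$$

Since $x^\star\in Q$, the optimality condition of the projection gives

$$
\tau\langle p,u\rangle+\tfrac\mu2\|u\|^2\le\tau\langle p,x^\star-z\rangle+\tfrac\mu2\|z-x^\star\|^2-\tfrac\mu2\|z^+-x^\star\|^2 .
$$

Taking expectations and using (8), we obtain

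$$
\mathbb E\,\mathcal E(x^+,z^+,\lambda)\le f(y)-f_\star+P(y)+\tau\langle\mathbb Ep,x^\star-z\rangle+\tfrac\mu2\|z-x^\star\|^2+C\eta .
$$

**From $x$ to $y$.** Insert the expectation of (3) with $s=s_y$, and bound its bracket by Lemma 4.2. The result is

$$
\mathbb E\,\mathcal E(x^+,z^+,\lambda)\le\mathcal E(x,z,\lambda)-\tau\Big(f(x)-f_\star+\gamma\,\mathbb E\phi_y(s_y)-\mathbb E\phi_{x^\star}\big((1+\gamma)s_y\big)\Big)+C\eta .
$$

Lemmas A.1 and A.2 give $\gamma\,\mathbb E\phi_y(s_y)\ge c\delta\lambda/\kappa-C\delta$. Since $(1+\gamma)r\le2\rho$, Assumption 2.3 and (2) give

$$
\mathbb E\phi_{x^\star}\big((1+\gamma)s_y\big)\le C(L_\star\rho^2+H\rho^3)=C\delta .
$$

Put $\Sigma=f(x)-f_\star+\delta\lambda/\kappa$. The expected decrease of the energy is thus at least $\tau(c\Sigma-C\delta)-C\eta$.

Fix $C_0\ge\max\{1,2C/c\}$ with these constants. If $\Sigma>C_0\delta$, then

$$
\tau(c\Sigma-C\delta)\ge\frac c2\,\tau\delta\,\frac\lambda\kappa=\frac c4\,\bar\tau\delta\sqrt{\frac\lambda\kappa}\ge\frac c6\,\bar\tau\delta .
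$$

By Lemma A.1, $\eta\le\bar\tau\delta/C_1$. For large $C_1$, the term $C\eta$ removes at most half of this decrease. ∎

### B.4 Proof of Theorem 4.4

Call $\bar x^j$ *good* if

$$
\bar x^j\in Q,\qquad f(\bar x^j)-f_\star\le C_0\delta_j,\qquad\|\nabla^2f(\bar x^j)\|\le2C_0\kappa_j .
$$

The point $x^0$ is good, because its gap is at most $\delta_0$ by (1) and its Hessian norm is at most $L_\star+2HR$. This settles the case $J=0$, so assume $J\ge1$.

**One run.** Suppose that $\bar x^{j-1}$ is good, and consider a run of stage $j$. Let $A_k$ be the event that, through step $k$, all estimates are accurate and all scores exceed $f_\star+C_0\delta$. Let $Y_k$ be the energy after line 1 of step $k$, multiplied by the indicator of $A_k$.

By Lemma A.1, the starting point has gap at most $8C_0\delta$ and Hessian norm at most $6C_0\kappa$. Hence $Y_0\le C\delta$ by Lemma A.2.

On $A_k$, the energy at the end of step $k$ is nonnegative. On $A_{k+1}\subseteq A_k$, the next execution of line 1 does not increase it. Lemma 4.3 therefore gives

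$$
0\le\mathbb EY_{k+1}\le\mathbb EY_k-c\bar\tau\delta\,\mathbb P(A_k).
$$

Summing yields $(T-1)\,\mathbb P(A_{T-1})\le C/\bar\tau$. For large $C_2$, it follows that $\mathbb P(A_{T-1})\le1/2$.

**All stages.** Suppose that all estimates of stage $j$ are accurate and that $A_{T-1}$ fails in some run. Then the smallest score is at most $f_\star+C_0\delta$. The selected point has gap at most $C_0\delta$ and was recorded with $\lambda\le C_0\kappa$. It is good by Lemmas 4.1 and A.2.

Consequently, the probability that $\bar x^J$ is not good is at most

$$
\sum_{j=1}^J2^{-(J-j+4)}+\mathbb P(\text{some estimate is inaccurate}).
$$

The sum is at most $1/8$. Since $\theta_j\le2^j$, we have $\sqrt{\gamma_j}\le\sqrt{2C_1}\,mb\,2^j$. A run of stage $j$ makes at most $1+T/(mb)$ estimates. The total number of estimates is therefore at most $C'4^J$, where $C'$ depends only on $C_1$ and $C_2$.

By Lemma A.4, the last probability is at most $2C'4^Je^{-b/16}$, which is at most $1/8$ for large $C_3$. Thus, with probability at least $3/4$, the output has gap at most $C_0\delta_J\le\varepsilon$.

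**Cost.** An estimate uses $\mathcal O(mb)$ calls, and lines 2–5 use $\mathcal O(1)$ calls in expectation. A run therefore costs $\mathcal O(T+mb)$ in expectation.

By Lemma A.1, $2^j\sqrt{\gamma_j}$ grows by a factor of at least $2^{8/9}$ per stage. The total expected cost is thus

$$
\mathcal O\big(2^J\sqrt{\gamma_J}+J^2mb\big)=\mathcal O\big(2^J+\sqrt w\,2^J\theta_J^{1/9}+J^2mb\big).
$$

Minimality of $J$ gives $\varepsilon/(8C_0)\le\delta_J\le\varepsilon$. In particular $H\rho_J^3\le\varepsilon$, so $\Lambda_JR^2/\varepsilon\le\alpha+\beta^{2/3}$. Hence

$$
2^J=\Big(\frac{\Lambda_JR^2}{\delta_J}\Big)^{1/2}\le C\big(\sqrt\alpha+\beta^{1/3}\big),
$$

$$
2^J\theta_J^{1/9}=\Big(\frac{\Lambda_JHR^5}{\delta_J^2}\Big)^{2/9}\le C\big((\alpha\beta)^{2/9}+\beta^{10/27}\big).
$$

Finally, $J,m,b=\mathcal O(\ell)$, $\;\sqrt w=\mathcal O(\ell^{3/2})$ and $\beta^{1/3}\le1+\beta^{10/27}$. This proves (5). ∎

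### B.5 Proof of Corollary 4.5

Let $v$ be a unit eigenvector of $\nabla^2f(x^\star)$ with eigenvalue $a>0$. By (1), $\nabla f(x^\star+tv)=tav+\mathcal O(t^2)$. At $x=x^\star+tv$, as $t\downarrow0$, the left side of (6) tends to $a$ and the right side tends to $L_0$. Hence $\|\nabla^2f(x^\star)\|\le L_0$. ∎

## C Missing Proofs for Deterministic Methods

We prove Proposition 5.1 using a zero-chain and the resisting oracle [Nemirovski and Yudin, 1983; Carmon et al., 2020]. The notation is local to this appendix.

**Building blocks.** Let $\sigma(t)$ equal $0$ for $t\le0$, $\;t^3-t^4/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. This function is convex, with a bounded Lipschitz second derivative. It satisfies $0\le\sigma'\le1$ and $\sigma(t)\ge t-1/2$. Put

$$
\chi(y,u)=\sigma(y-y^2/u-1)\quad(u>0),\qquad\chi(y,u)=0\quad(u\le0).
$$

On the support of $\chi$ we have $0<y<u$ and $u\ge4$. Hence its gradient is bounded, and its Hessian is bounded and Lipschitz.

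For $(Z,u)\in\mathbb R^n\times\mathbb R$, let $\varrho=\|(Z,u)\|$ and define

$$
\psi=\begin{cases}\varrho-u,&\varrho\ge1,\\ \frac38+\frac34\varrho^2-\frac18\varrho^4-u,&\varrho\le1,\end{cases}\qquad\Psi=\psi+\psi^2 .
$$

Both functions are nonnegative, convex and twice continuously differentiable. They vanish for $Z=0$, $u\ge1$. Off the unit sphere, $\|\nabla^i\psi\|\le C(1+\varrho)^{1-i}$ for $0\le i\le3$. Thus $\nabla^2\Psi$ is bounded and Lipschitz, uniformly in $n$.

For $u\ge1$, put $\nu=(Z,u)/\varrho$. Then

$$
\|Z\|^2=\psi(\psi+2u),\qquad\|\nabla\psi\|^2=2\psi/\varrho,\qquad\nabla^2\psi=(I-\nu\nu^\top)/\varrho .
$$

Since $\varrho=u+\psi$, these identities give

$$
\Psi\ge\frac{\|Z\|^2}{2u},\qquad\|\nabla\Psi\|^2\le\frac{2\psi(1+2\psi)^2}u,\qquad\frac{I-\nu\nu^\top}u\preceq\nabla^2\Psi\preceq\frac{1+6\psi}uI. \tag{9}
$$

**The chain.** Fix integers $B,n\ge1$. For $x\in\mathbb R^{Bn}$, let $v_i=x_i/\sqrt n$ if $n$ divides $i$, and $v_i=x_i$ otherwise. Set $v_0=12B/\sqrt n$ and

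$$
Z_j=(v_{i-1}-v_i)_{(j-1)n<i\le jn},\qquad u_j=1+\sqrt n\,v_{jn},\qquad y_j=u_{j-1}-u_j .
$$

Then $y_j=n\langle e,Z_j\rangle$, where $e=(1,\dots,1)/\sqrt n$. Define

$$
F(x)=\sum_{j=1}^B\Big[\Psi(Z_j,u_{j-1})+\frac{\chi(y_j,u_{j-1})}{4n^2}\Big],\qquad\Delta=\frac B{n^2}.
$$

We verify five properties.

*(a) Smoothness.* The linear parts of $x\mapsto(Z_j,u_{j-1})_j$ and $x\mapsto(y_j,u_{j-1})_j$ have norm at most $\sqrt5$. Hence $\nabla^2F$ is $C$-Lipschitz.

*(b) Convexity.* View one summand as a function of $(Z,u)$. Only the support of $\chi$ needs checking. There the vector $a=(e,-\langle e,Z\rangle/u)$ is orthogonal to $\nu$ and has $\|a\|^2\le2$. So (9) gives $\nabla^2\Psi\succeq aa^\top/(2u)$. The Hessian of $y^2/u$ is $2n^2aa^\top/u$, so that of $\chi/(4n^2)$ is at least $-aa^\top/(2u)$.

*(c) Minimizer.* The nonnegative function $F$ vanishes at the point $x^\star$ where all $v_i=v_0$. We have $\|x^\star\|^2\le288B^3$, and (9) gives $\|\nabla^2F(x^\star)\|\le1/B$.

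*(d) If $F(x)\le\Delta$, then every $u_j$ exceeds $6B+1$.* By (9), summand $j$ is at least $(y_j-3/2)/(4n^2)$ whenever $u_{j-1}\ge1$. Suppose that some $u_j\le6B+1$. Summing up to the first such index gives $F\ge(6B-3B/2)/(4n^2)>\Delta$. In particular, $F(x)>\Delta$ whenever $x_{Bn}=0$.

*(e) Zero-chain.* Let $E_k$ be the span of the first $k$ coordinate vectors. Take $x\in E_k$ and $i\ge k+2$. The differences containing $x_i$ vanish, and $\Psi$ is even in each difference, so they contribute nothing to $\partial_iF$ through $\Psi$.

If $i=jn$, then $u_j=1$. Summand $j+1$, if present, is at its minimum. For $u_{j-1}>0$ we also have $y_j-y_j^2/u_{j-1}=1-1/u_{j-1}<1$. So the $\chi$ term of summand $j$ vanishes near $x$, as it does for $u_{j-1}\le0$.

Hence $\nabla F(E_k)\subseteq E_{k+1}$. Differentiating along $E_k$ gives $\nabla^2F(x)E_k\subseteq E_{k+1}$.

**Zero curvature at the minimizer.** For $n=B^2$, put $\widetilde F=\Delta\,\sigma(F/\Delta)$, where now $\Delta=B^{-3}$. This function is convex and satisfies (e). It has zero value and zero Hessian at $x^\star$, and it exceeds $\Delta/2$ when $x_{Bn}=0$.

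Where $F>\Delta$, its Hessian equals that of $F$. Where $F\le\Delta$, the values $\psi_j=\psi(Z_j,u_{j-1})$ sum to at most $\Delta$. There (d) and (9) give

$$
\|\nabla F\|\le C\sqrt{\Delta/B}+C\sqrt B/n^2\le CB^{-2},\qquad\|\nabla^2F\|\le C/B .
$$

At such a point, the local Lipschitz constant of $\nabla^2\widetilde F$ is at most

$$
C\big(1+\Delta^{-1}\|\nabla F\|\,\|\nabla^2F\|+\Delta^{-2}\|\nabla F\|^3\big)\le C .
$$

Thus $\nabla^2\widetilde F$ is globally $C$-Lipschitz.

**Resisting oracle.** Translate so that $x^0=0$. Let $Bn\ge N+1$ and $d=Bn+2N+1$. For $\Phi\in\{F,\widetilde F\}$ and a $d\times Bn$ matrix $U$ with orthonormal columns, set

$$
f(x)=K\varsigma^2\,\Phi(U^\top x/\varsigma),\qquad\varsigma=\frac R{17B^{3/2}},\qquad K=\frac{cHR}{B^{3/2}} .
$$

For small $c\le1$, the Hessian of $f$ is $2H$-Lipschitz. The minimizer $\varsigma Ux^\star$ has norm at most $R$.

After query $k$ is issued, choose column $k$ of $U$ orthogonal to the earlier columns and to all points and directions queried so far. By (e), the answer depends only on the first $k$ columns. After the output $\hat x$ is announced, choose the remaining columns orthogonal to it as well. The last coordinate of $U^\top\hat x$ is then zero, so

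$$
f(\hat x)-f_\star\ge\frac{K\varsigma^2\Delta}2=\frac{KR^2}{578(Bn)^2}. \tag{10}
$$

For part 1, take $\Phi=\widetilde F$, $B=\lceil(N+1)^{1/3}\rceil$ and $n=B^2$. Then $Bn=B^3\le16N$, and (10) is at least $cHR^3/N^{5/2}$.

For part 2, take $\Phi=F$, $B=\lceil(HR/L_\star)^{2/5}\rceil\le N$ and $n=\lceil(N+1)/B\rceil$. Then $Bn\le2N$, and the Hessian norm at the minimizer is at most $K/B\le L_\star$. Since $K\ge c(HR/L_\star)^{2/5}L_\star$, inequality (10) gives the claim. ∎
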